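\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the overlap threshold for a two-subdomain
Schwarz method for time-harmonic elastic waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Brunet,
Dolean and Gander on Schwarz methods for the time-harmonic Navier
equations. As in their work, a homogeneous isotropic plane with
positive Lam\'e coefficients is decomposed into two overlapping half
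planes. With zeroth order Taylor transmission conditions, every
Fourier mode except those at the two cut-off frequencies converges
once the overlap reaches an explicit value $\delta^*$. We also show
that $\delta^*$ is sharp, and correct the equation that defines it in
the arXiv version of their paper. The proof reduces the iteration to
one quadratic equation and uses neither eigenvalue formulas nor
asymptotic expansions. The same reduction yields their
non-convergence theorem for the classical Schwarz method, with the
small overlap assumption removed at high frequencies and made explicit
at intermediate ones.
\end{abstract}

\noindent\textbf{Key words.} Schwarz methods, transmission conditions,
Navier equations, time-harmonic elastic waves.

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10

\section{Introduction}

Standard iterative solvers perform poorly on time-harmonic wave
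problems \cite{EG}, and the behavior of a Schwarz method for such a
problem depends strongly on the data that the subdomains exchange. For
the Helmholtz equation, Despr\'es \cite{Despres} replaced Dirichlet
data by impedance data. This idea developed into optimized Schwarz
methods \cite{GMN,Gander}; see \cite{GZ} for a survey. For elastic
waves, overlapping methods were analyzed by Brunet, Dolean and Gander
\cite{BDG}, see also \cite{Thesis,BDG0}, and non-overlapping methods
were studied by Mattesi, Darbas and Geuzaine \cite{MDG}.

The analysis in \cite{BDG} concerns the Fourier modes of the error for
two half planes. It first shows that the classical Schwarz method
does not converge \cite[Theorem~2.2]{BDG}. It then arrives at the main
result \cite[Theorem~3.5]{BDG}: with zeroth order Taylor transmission
conditions and an overlap larger than some $\delta^*$, all modes
converge except those at the cut-off frequencies $\omega/C_p$ and
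$\omega/C_s$. The argument passes through closed formulas for the
eigenvalues of a double iteration, separate theorems for zero and for
small overlap, and expansions in the overlap and in the frequency. Two
further facts are used without proof: that enlarging the overlap
preserves convergence below $\omega/C_s$, and that the behavior just
above $\omega/C_s$ decides convergence at all higher frequencies. We
know of no other proof. (Theorem numbers and comments refer to the
arXiv version of \cite{BDG}, which we have not compared with the
journal version.)

Our goal is a shorter proof that also establishes these two facts. We
work in the same setting, with positive Lam\'e coefficients. Mirror
symmetry lets us study a single iteration, whose characteristic
equation is bilinear in two M\"obius transforms of the eigenvalue. At
low frequencies, the signs of two imaginary parts give convergence. At
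intermediate frequencies, a comparison of phase and modulus keeps the
eigenvalues off the unit circle. At high frequencies, convergence is
equivalent to the positivity of a function whose terms are all visibly
monotone in the frequency.

We take from \cite{BDG,BDG0} the Fourier setting, the three frequency
ranges and the expression for $\delta^*$. The identity
\eqref{eq:kappa} below also occurs, in other notation, in the proof of
\cite[Theorem~3.3]{BDG}. Lemma~\ref{lem:ellipse} is a classical
property of the Joukowski map. Everything we use is proved here.

In Section~\ref{sec:classical} we derive the characteristic equation
and apply it to the classical method. In Section~\ref{sec:taylor} we
turn to Taylor transmission conditions and prove the main result,
Theorem~\ref{thm:main}. From Section~\ref{sec:classical}, its proof
needs only the setting and the two lemmas.

\section{The classical Schwarz algorithm}\label{sec:classical}

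Let $\lambda,\mu,\rho,\omega>0$, and consider
\[
 -\bigl(\mu\Delta\bu+(\lambda+\mu)\nabla(\nabla\cdot\bu)
 +\omega^2\rho\,\bu\bigr)=\mathbf f\quad\text{in }\mathbb R^2,
 \qquad C_p=\sqrt{\frac{\lambda+2\mu}{\rho}},\quad
 C_s=\sqrt{\frac{\mu}{\rho}}.
\]
The subdomains are $\Omega_1=(-\infty,\delta)\times\mathbb R$ and
$\Omega_2=(0,\infty)\times\mathbb R$, with $\delta>0$. At step $n$ of
the parallel Schwarz algorithm, $\bu_j^n$ solves the equation in
$\Omega_j$ with
\begin{equation}\label{eq:schwarz}
 \mathcal B_1\bu_1^n=\mathcal B_1\bu_2^{n-1}\ \text{ at }x=\delta,
 \qquad
 \mathcal B_2\bu_2^n=\mathcal B_2\bu_1^{n-1}\ \text{ at }x=0.
\end{equation}
The classical algorithm has $\mathcal B_j=I$. We study the errors
after a Fourier transform in $y$, with variable $k$. By the symmetry
$y\mapsto-y$ it suffices to take $k\ge0$.

Theorems are stated in physical units. Elsewhere we measure lengths in
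units of $C_s/\omega$, which amounts to taking $\omega=\rho=C_s=1$ and
$C_p=c$, where $c^2>2$ because $\lambda>0$. Set
\[
 s=\sqrt{k^2-1},\qquad p=\sqrt{k^2-c^{-2}},\qquad
 \eta=p^2-s^2=1-c^{-2}\in(\tfrac12,1),\qquad \beta=2k^2-1.
\]
The roots $s$ and $p$, called $\lambda_1$ and $\lambda_2$ in
\cite{BDG}, are nonnegative or positive imaginary. For $k<1$ we write
$s=\ii q$ with $q>0$. We also use
\[
 h=\delta/2,\quad E_p=e^{-p\delta},\quad E_s=e^{-s\delta},\quad
 \Sigma=(p+s)h,\quad \Delta=(p-s)h,
\]
so that $E_p=e^{-\Sigma-\Delta}$ and $E_s=e^{-\Sigma+\Delta}$.

Write the transformed error as $(u,\ii v)$. Its traction on a line
with normal $(1,0)$ is $(\sigma,\ii\tau)$, where
$\sigma=c^2u'-(c^2-2)kv$ and $\tau=v'+ku$. In terms of
$U=(u,v,\sigma,\tau)^T$, the pressure and shear waves are
$\bw_p(\pm p)e^{\pm px}$ and $\bw_s(\pm s)e^{\pm sx}$, with
\[
 \bw_p(z)=(z,\,k,\,\beta,\,2kz)^T,\qquad
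 \bw_s(z)=(k,\,z,\,2kz,\,\beta)^T.
\]
As in \cite{BDG,BDG0}, we keep the outgoing or decaying waves in each
subdomain. For $n\ge1$ the errors are then
\[
 U_1^n=\bigl[\bw_p(p)e^{p(x-\delta)},\ \bw_s(s)e^{s(x-\delta)}\bigr]\bd_1^n,
 \qquad
 U_2^n=\bigl[\bw_p(-p)e^{-px},\ -\bw_s(-s)e^{-sx}\bigr]\bd_2^n,
\]
with $\bd_j^n\in\mathbb C^2$.

For both methods in this paper, the condition at $x=\delta$ has the
form $LU_1^n=LU_2^{n-1}$ with a $2\times4$ matrix $L$. The reflection
$(u,v,\sigma,\tau)(x)\mapsto(-u,v,\sigma,-\tau)(\delta-x)$ exchanges
the two bases above, and also the two transmission conditions. Hence
$W\bd_1^n=V\bd_2^{n-1}$ and $W\bd_2^n=V\bd_1^{n-1}$, with the same
matrices
\[
 W=L\bigl[\bw_p(p),\ \bw_s(s)\bigr],\qquad
 V=L\bigl[E_p\bw_p(-p),\ -E_s\bw_s(-s)\bigr].
\]
The \emph{convergence factor} is the spectral radius of $W^{-1}V$. A
mode converges, stagnates or diverges when this number is less than,
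equal to or greater than one. The numbers $r_\pm$ in \cite{BDG} are
the eigenvalues of the double iteration $(W^{-1}V)^2$.

\begin{lemma}[Characteristic equation]\label{lem:char}
Let $D(S,P)=\det\bigl(L[\bw_p(P),\bw_s(S)]\bigr)$, and suppose that
$D(s,p)\ne0$. The eigenvalues of $W^{-1}V$ are the roots of
\begin{equation}\label{eq:chi}
 \chi(r)=D(s,p)\,r^2+\bigl(E_sD(-s,p)-E_pD(s,-p)\bigr)r-E_pE_sD(-s,-p).
\end{equation}
Moreover, for $r\ne E_p,-E_s$,
\begin{equation}\label{eq:SP}
 \chi(r)=(r-E_p)(r+E_s)\,D(S,P),\qquad
 S=s\,\frac{r-E_s}{r+E_s},\quad P=p\,\frac{r+E_p}{r-E_p}.
\end{equation}
\end{lemma}

\begin{proof}
The columns of $rW-V$ are $L(r\bw_p(p)-E_p\bw_p(-p))$ and
$L(r\bw_s(s)+E_s\bw_s(-s))$. Expanding the determinant gives
\eqref{eq:chi}. Since $\bw_p$ and $\bw_s$ are affine functions, the
same columns equal $(r-E_p)L\bw_p(P)$ and $(r+E_s)L\bw_s(S)$, which
gives \eqref{eq:SP}.
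\end{proof}

The next lemma locates the roots of a quadratic without computing
them.

\begin{lemma}[Ellipse criterion]\label{lem:ellipse}
Let $R$ be the largest modulus of a root of $w^2+2Xw-1$. If
$X\in\ii[-1,1]$, then $R=1$. For all $X\in\mathbb C$ and $\ell>0$, the
number $R-e^\ell$ has the sign of $N_\ell(X)-1$, where
\[
 N_\ell(X)=\frac{(\Re X)^2}{\sinh^2\ell}+\frac{(\Im X)^2}{\cosh^2\ell}.
\]
\end{lemma}

\begin{proof}
If $X=\ii\sin\varphi$ with $\varphi$ real, the roots are
$\pm\cos\varphi-\ii\sin\varphi$. In general the roots have product
$-1$, so a root of largest modulus is $w=e^{\ell_0+\ii\varphi}$ with
$\ell_0\ge0$. Then
$-X=(w-w^{-1})/2=\sinh\ell_0\cos\varphi+\ii\cosh\ell_0\sin\varphi$, and
$N_\ell(X)-1$ has the sign of $\ell_0-\ell$.
\end{proof}

\begin{theorem}[Non-convergence of the classical algorithm]\label{thm:cla}
For every $\delta>0$, the convergence factor of the classical
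algorithm satisfies
\[
\begin{array}{ll}
 \rho_{cla}(k)=1, & k\in[0,\frac{\omega}{C_p}]\cup\{\frac{\omega}{C_s}\},\\[3pt]
 \rho_{cla}(k)>1, & k\in(\frac{\omega}{C_p},\frac{\omega}{C_s})
   \ \text{ and }\ \delta\sqrt{\omega^2/C_s^2-k^2}\le\pi,\\[3pt]
 \rho_{cla}(k)<1, & k\in(\frac{\omega}{C_s},\infty).
\end{array}
\]
In particular, some modes diverge for every overlap, and all modes in
$(\frac{\omega}{C_p},\frac{\omega}{C_s})$ diverge if
$\delta\le\pi C_pC_s/\bigl(\omega\sqrt{C_p^2-C_s^2}\bigr)$.
\end{theorem}

\begin{proof}
Here $LU=(u,v)^T$, so $D(S,P)=SP-k^2$. We have $D(s,p)\ne0$, because
$sp$ is negative, purely imaginary, or in $[0,k^2)$. The substitution
$r=e^{-\Sigma}w$ turns $\chi(r)=0$ into
\[
 w^2+2Xw-1=0,\qquad X=\frac{k^2+sp}{k^2-sp}\,\sinh\Delta,
\]
and $\rho_{cla}=e^{-\Re\Sigma}R$.

If $k\le1/c$, then $\Sigma$ and $\Delta$ are imaginary and $sp\le0$.
Hence $X\in\ii[-1,1]$ and $\rho_{cla}=1$.

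If $1/c<k<1$, then $\Re\Sigma=ph$ and $X=e^{2\ii\theta}Y$, where
$\theta=\arctan(pq/k^2)$ and
\[
 Y=\sinh ph\,\cos qh-\ii\cosh ph\,\sin qh,\qquad N_{ph}(Y)=1.
\]
For $q\delta\le\pi$ we have $Y=|Y|e^{-\ii\psi}$ with $0<\psi\le\pi/2$,
and
\[
 \cot\psi=\tanh ph\,\cot qh<p/q<k^2/(pq)=\cot\theta.
\]
Thus $|2\theta-\psi|<\psi$, so $|\Re X|>|\Re Y|$, while $|X|=|Y|$.
Since $\sinh ph<\cosh ph$, this gives $N_{ph}(X)>1$, that is,
$\rho_{cla}>1$.

If $k=1$, then $X=\sinh\Sigma$ and $\rho_{cla}=1$. If $k>1$, then
$X>0$, and $\rho_{cla}<1$ is equivalent to $X<\sinh\Sigma$. By the
addition formulas this reads
\[
 p^2\,\frac{\tanh ph}{p}<k^2\,\frac{\tanh sh}{s},
\]
which holds because $s<p<k$ and $z\mapsto\tanh(zh)/z$ is decreasing.
\end{proof}

The condition on $\delta$ in the intermediate range cannot be dropped.
If $q\delta=2\pi$, then $Y$ is real and $X$ is not, so $N_{ph}(X)<1$
and that mode converges.

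\section{Taylor transmission conditions}\label{sec:taylor}

We now use in \eqref{eq:schwarz} the operators
\begin{equation}\label{eq:ttc}
 \mathcal B_j=\mathcal T_j+\ii\rho\omega\,\operatorname{diag}(C_p,C_s),
\end{equation}
where $\mathcal T_j$ is the traction for the outward normal of
$\Omega_j$. These are the zeroth order Taylor conditions analyzed in
\cite[Theorems~3.3--3.5]{BDG}, also known as the absorbing conditions
of Lysmer and Kuhlemeyer \cite{LK}. We denote the convergence factor
by $\rho_{T_0}$.

\subsection{The characteristic equation}

We have $LU=(\sigma+\ii cu,\ \tau+\ii v)^T$. With $m=4k^2+c$ and
$Z=\beta^2+ck^2>0$, this gives
\begin{equation}\label{eq:D}
 D(S,P)=(\beta+\ii cP)(\beta+\ii S)-k^2(2S+\ii c)(2P+\ii)
       =Z-mSP-\ii(S+cP).
\end{equation}
The number $D(s,p)$ is positive for $k\le1/c$ and has negative
imaginary part for $k>1/c$, so Lemma~\ref{lem:char} applies. The
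algebra we need is contained in two lemmas, in which
\[
 \kappa=k(m-2),\qquad
 \gamma=c-1-\frac2c=\frac{(c+1)(c-2)}{c},\qquad
 \nu=\gamma+4\eta k^2.
\]

\begin{lemma}\label{lem:id}
For all complex $S$ and $P$,
\begin{equation}\label{eq:prod}
 mD(S,P)=\kappa^2-(mS+\ii c)(mP+\ii).
\end{equation}
If $k\ge1/c$ and $S$ is real, then
\begin{equation}\label{eq:mod}
 |D(S,\pm p)|^2=\kappa^2(S\mp p)^2+k^2\bigl(4\nu(S^2-s^2)+\gamma^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
From $Z=ms^2+c+1$ and $m-c=4k^2$ we get
\begin{equation}\label{eq:kappa}
 mZ-c=m^2k^2-(m-c)(m-1)=\kappa^2,
\end{equation}
and \eqref{eq:prod} follows. By \eqref{eq:D} and \eqref{eq:kappa}, the
left side of \eqref{eq:mod} is
$(m^2p^2+1)S^2\mp2\kappa^2pS+Z^2+c^2p^2$. The coefficients of $S$ on
the two sides thus agree. So do those of $S^2$, since
\[
 m^2p^2+1-\kappa^2=4k^2\bigl(m-1-(m+c)/c^2\bigr)=4k^2\nu.
\]
It remains to compare the two polynomials at $S=s$. Using
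\eqref{eq:kappa} again,
\begin{align*}
 (m^2p^2+1)s^2+Z^2+c^2p^2-\kappa^2(p^2+s^2)
 &=(Z-ms^2)(Z-mp^2)+(c+1)(cp^2+s^2)\\
 &=(c+1)(Z-4k^2p^2+s^2)\\
 &=(c+1)k^2(c-3+4c^{-2})=k^2\gamma^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:ineq}
If $1/c<k<1$, then $\nu>0$ and $(m-2)^2\le16\nu+\gamma^2/\eta$.
\end{lemma}

\begin{proof}
We have $\nu=(1-2c^{-2})(c-1+2c^{-2})+4\eta p^2>0$ and
$\nu<\nu_1:=\gamma+4\eta$. Since $m-2=(\nu-\gamma/c)/\eta$, the
expression $(m-2)^2-16\nu$ is convex in $\nu$ for fixed $c$. It
therefore suffices to check the inequality at $\nu=0$ and $\nu=\nu_1$.
At $\nu=0$ it follows from $c^2\eta=c^2-1>1$. At $\nu=\nu_1$ we have
$(m-2)^2=8c+(c-2)^2$, and we use $\nu_1>c+1-2/c>c/2$ and
$(c-2)^2\le\gamma^2/\eta$.
\end{proof}

\subsection{The overlap threshold}

\begin{theorem}[Convergence with Taylor conditions]\label{thm:main}
Let $\lambda,\mu>0$. The equation
\begin{equation}\label{eq:alpha}
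 \alpha C_p^2(C_p\cosh\alpha+C_s)=(C_p^3+3C_p^2C_s-4C_s^3)\sinh\alpha
\end{equation}
has exactly one positive root $\alpha$. Set
\begin{equation}\label{eq:dstar}
 \delta^*=\frac{\alpha\,C_pC_s}{\omega\sqrt{C_p^2-C_s^2}}
 =\frac{C_s\sqrt{C_p^2-C_s^2}\,(C_p+2C_s)^2}{C_p\,\omega\,(C_p+C_s)}\,
  \frac{\sinh\alpha}{C_p\cosh\alpha+C_s}.
\end{equation}
The algorithm \eqref{eq:schwarz}, \eqref{eq:ttc} has the following
properties.
\begin{enumerate}
\item[(i)] For every $\delta>0$, we have $\rho_{T_0}<1$ on
 $[0,\frac{\omega}{C_s})\setminus\{\frac{\omega}{C_p}\}$, and
 $\rho_{T_0}=1$ at $\frac{\omega}{C_p}$ and at $\frac{\omega}{C_s}$.
\item[(ii)] If $\delta\ge\delta^*$, then $\rho_{T_0}<1$ on
 $(\frac{\omega}{C_s},\infty)$.
\item[(iii)] If $0<\delta<\delta^*$, there is a $k^*>\frac{\omega}{C_s}$
 such that $\rho_{T_0}>1$ on $(\frac{\omega}{C_s},k^*)$,
 $\rho_{T_0}(k^*)=1$, and $\rho_{T_0}<1$ on $(k^*,\infty)$.
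\end{enumerate}
Thus the algorithm converges for all
$k\in\mathbb R_+\setminus\{\frac{\omega}{C_p},\frac{\omega}{C_s}\}$ if
and only if $\delta\ge\delta^*$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:alpha} reads $G(\alpha)=(c-1)(c+2)^2/c^2$, where
\[
 G(a)=\frac{a(c\cosh a+1)}{\sinh a}
     =\frac a2\Bigl((c+1)\coth\frac a2+(c-1)\tanh\frac a2\Bigr)
\]
increases strictly from $c+1$ to $\infty$. Since
$(c-1)(c+2)^2-c^2(c+1)=2(c^2-2)>0$, there is exactly one positive
root. The two expressions in \eqref{eq:dstar} agree by
\eqref{eq:alpha}, and in scaled units $\delta^*=\alpha/\sqrt\eta$.

Suppose first that $k<1$, $k\ne1/c$, and that $\chi$ has a root $r$
with $|r|\ge1$. By \eqref{eq:SP} and \eqref{eq:prod}, with the
denominators cleared,
\[
 \kappa^2(r-E_p)(r+E_s)
 =\bigl[(ms+\ii c)r-(ms-\ii c)E_s\bigr]
  \bigl[(mp+\ii)r+(mp-\ii)E_p\bigr].
\]
In each bracket the first term has larger modulus than the second.
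Hence $\kappa\ne0$, the numbers $S$ and $P$ are finite, and
\begin{equation}\label{eq:key}
 (mS+\ii c)(mP+\ii)=\kappa^2>0.
\end{equation}
Since $\Re\frac{r+E}{r-E}=\frac{|r|^2-|E|^2}{|r-E|^2}$, we also have
$\Im S\ge0$ and $\Re(P/p)\ge0$. We derive a contradiction in each of
the two frequency ranges concerned.

\medskip
\emph{Low frequencies, $0\le k<1/c$.} Here $p$ is positive imaginary,
so $\Im P\ge0$. Both factors in \eqref{eq:key} lie in the open upper
half plane, and their product cannot be positive.

\medskip
\emph{Intermediate frequencies, $1/c<k<1$.} Now $p>0$ and $E_p<1$, so
$\Re P>0$. Together with $\Im S\ge0$, equation \eqref{eq:key} gives
\begin{equation}\label{eq:signs}
 \Re S>0,\qquad \Im P<-1/m.
\end{equation}
As $|P-p|\le2pE_p/(1-E_p)$, this is impossible for large $\delta$. The
convergence factor is continuous in $\delta$, so after increasing
$\delta$ if necessary we may assume that $|r|=1$.

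We first use the phase of $r$. Since
$\Im P=-2pE_p\Im r/|r-E_p|^2$ is negative, $r=-e^{-\ii\vartheta}$ with
$0<\vartheta<\pi$. Then $S=q\cot\phi$, where
$\phi=(q\delta-\vartheta)/2\in(-\pi/2,\,q\delta/2)$. Thus $S$ is real,
and \eqref{eq:signs} forces $\phi>0$. Consequently
\begin{equation}\label{eq:phase}
 t:=S^2+q^2=\frac{q^2}{\sin^2\phi}>\frac4{\delta^2}.
\end{equation}

We next use the modulus of $r$. From $D(S,P)=0$ and \eqref{eq:D} we
get $D(S,z)=(mS+\ii c)(P-z)$, and therefore
\[
 \frac{|D(S,-p)|}{|D(S,p)|}=\frac{|P+p|}{|P-p|}=e^{p\delta}.
\]
By \eqref{eq:mod}, this is the same as
\begin{equation}\label{eq:b}
 (m-2)^2\,b=4\nu t+\gamma^2,\qquad
 b:=2S\xi-S^2-p^2,\quad \xi:=p\coth p\delta.
\end{equation}
In particular $b>0$. By \eqref{eq:phase},
$\xi^2-p^2=p^2/\sinh^2p\delta<\delta^{-2}<t/4$. The bounds
$2S\xi\le S^2+\xi^2$ and $2S\xi\le S^2/2+2\xi^2$ now give,
respectively,
\[
 b<t/4\qquad\text{and}\qquad b<p^2+q^2/2<\eta.
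\]
Dividing \eqref{eq:b} by $b$, we obtain
$(m-2)^2>16\nu+\gamma^2/\eta$, which contradicts Lemma~\ref{lem:ineq}.

\medskip
\emph{Cut-off frequencies.} For $k=1/c$ we have $p=0$, and the roots
of \eqref{eq:chi} are $1$ and $-E_s(Z-q)/(Z+q)$. For $k=1$ we have
$s=0$, and the roots are $-1$ and $E_p(Z+\ii cp)/(Z-\ii cp)$. In both
cases $\rho_{T_0}=1$. This completes the proof of (i).

\medskip
\emph{High frequencies, $k>1$.} Now $p>s>0$. Put $D_0=D(s,p)$,
$A=Z+msp$ and $B=cp-s$. Then $D(-s,-p)=\overline{D_0}$ and
$D(\pm s,\mp p)=A\pm\ii B$, and \eqref{eq:mod} with $S=s$ gives
\begin{equation}\label{eq:AB}
 A^2+B^2=\kappa^2(p+s)^2+k^2\gamma^2=|D_0|^2+4\kappa^2ps.
\end{equation}
The substitution $r=e^{-\Sigma}w\,|D_0|/D_0$ turns $\chi(r)=0$ into
\[
 w^2+2Xw-1=0,\qquad X=\frac{A\sinh\Delta-\ii B\cosh\Delta}{|D_0|}.
\]
Let
$H=\sinh p\delta\,\sinh s\delta=\sinh^2\Sigma-\sinh^2\Delta
=\cosh^2\Sigma-\cosh^2\Delta$. By \eqref{eq:AB},
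\[
 |D_0|^2\bigl(1-N_\Sigma(X)\bigr)
 =H\Bigl(\frac{A^2}{\sinh^2\Sigma}+\frac{B^2}{\cosh^2\Sigma}\Bigr)
  -4\kappa^2ps.
\]
Lemma~\ref{lem:ellipse} thus shows that $1-\rho_{T_0}(k)$ has the sign
of
\begin{equation}\label{eq:Psi}
 \Psi(k)=\frac{A^2\cosh^2\Sigma+B^2\sinh^2\Sigma}{k^2}
         -(m-2)^2\,\frac{4ps\sinh^2\Sigma\cosh^2\Sigma}{H}.
\end{equation}

We claim that $\Psi$ increases strictly to $\infty$. Write the first
numerator as $(A^2+B^2)\cosh^2\Sigma-B^2$ and use \eqref{eq:AB}:
\[
 \Psi=\gamma^2\cosh^2\Sigma-\frac{B^2}{k^2}
 +(m-2)^2\,\frac{\cosh^2\Sigma}{H}
  \Bigl((p-s)^2\sinh^2\Sigma-(p+s)^2\sinh^2\Delta\Bigr).
\]
The last bracket is a difference of squares, and its factors are
$2\eta\int_0^h\cosh px\cosh sx\,dx$ and
$2\eta\int_0^h\sinh px\sinh sx\,dx$. With $t_p=\tanh ph$ and
$t_s=\tanh sh$, we also have $4\cosh^2\Sigma/H=(1+t_pt_s)^2/(t_pt_s)$.
Hence
\begin{align*}
 \Psi={}&\gamma^2\cosh^2\Sigma
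  -\Bigl(\frac{c^2-1}{\sqrt{c^2-k^{-2}}+\sqrt{1-k^{-2}}}\Bigr)^2\\
 &+\eta^2(m-2)^2(1+t_pt_s)^2
   \int_0^h\cosh px\,\cosh sx\,dx
   \int_0^h\frac{\sinh px}{t_p}\,\frac{\sinh sx}{t_s}\,dx.
\end{align*}
The constants $\gamma$ and $\eta$ do not depend on $k$, while $p$, $s$
and $m-2>0$ increase with $k$. The function
$\sinh zx/\tanh zh=(\sinh zx/z)(z\coth zh)$ increases with $z>0$. So
all three terms are nondecreasing in $k$, and the last one increases
strictly to $\infty$. This proves the claim.

Finally, let $k\downarrow1$ in \eqref{eq:Psi}, and put
$a=\sqrt\eta\,\delta$. Then $\Sigma\to a/2$, $A\to c+1$,
$B^2\to c^2-1$ and $ps/H\to\eta/(a\sinh a)$, so that
\[
 \Psi(1^+)=(c+1)(c\cosh a+1)-\eta(c+2)^2\frac{\sinh a}{a}
          =(c+1)\frac{\sinh a}{a}\bigl(G(a)-G(\alpha)\bigr).
\]
This has the sign of $\delta-\delta^*$. If $\delta\ge\delta^*$, then
$\Psi>0$ on $(1,\infty)$. Otherwise $\Psi$ has exactly one zero $k^*$,
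where it passes from negative to positive values. This proves (ii) and
(iii).
\end{proof}

\begin{remark}[The equation for $\alpha$]
The second expression in \eqref{eq:dstar} is the one in
\cite[Theorem~3.5]{BDG}. In the equation for $\alpha$ printed there,
however, $3C_p^2C_s-4C_s^3$ carries an extra factor $\alpha-1$. This
must be a slip: in scaled units the printed equation becomes
\[
 (c+1)(c-2)^2(\alpha\cosh\alpha-\sinh\alpha)
 +\alpha\bigl(c^2+(3c^2-4)e^{-\alpha}\bigr)=0,
\]
which has no positive root. The proof in \cite{BDG} defines $\delta^*$
as the positive zero of a function $f(\delta)$, and that definition is
equivalent to \eqref{eq:alpha} and \eqref{eq:dstar}. The threshold is
therefore the same as theirs. For $C_p=1$, $C_s=\frac12$ and
$\omega=1$ we find $\delta^*\approx0.86$, in agreement with their
plots, which show divergence for $\delta=0.8$ and convergence for
$\delta=1$.
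\end{remark}

\begin{remark}[Small and zero overlap]
Parts (i) and (iii) contain \cite[Theorem~3.4]{BDG}. The case
$\delta=0$ \cite[Theorem~3.3]{BDG} needs only two changes. For $k>1$
we get $X=-\ii B/|D_0|\in\ii[-1,1]$, so $\rho_{T_0}=1$. For $1/c<k<1$,
continuity gives $\rho_{T_0}\le1$, and we exclude roots with $|r|=1$
as follows. We have $\chi(1)=-4\ii cp\ne0$ and $\chi(-1)=-4\ii s\ne0$.
At any other such root, $S$ would be real and nonzero and $P$
imaginary. Then $D(S,P)=0$ would give $mZ=c$, that is, $\kappa=0$,
whereas $m>c+4c^{-2}\ge3$.
\end{remark}

\section{Conclusions}

For two half planes and positive Lam\'e coefficients, one quadratic
equation determines which Fourier modes converge, for both the
classical and the zeroth order Taylor transmission conditions. With
Taylor conditions, only the frequencies above $\omega/C_s$ restrict
the overlap. The monotonicity of $\Psi$ explains why the threshold can
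be read off at the left end of that range, and shows that it is sharp.
As in \cite{BDG}, these statements concern individual modes. They give
no contraction rate uniform in $k$, since the convergence factor equals
one at the two cut-off frequencies.

\end{document}
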